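# A Dedekind-Number Lower Bound for Realizability with Alternating Automata Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

The *realizability* problem for a finite-horizon multiagent system asks for a pure Nash equilibrium in which exactly a prescribed set of agents meet their goals. Rajasekaran and Vardi showed that it is 2EXPTIME-complete when the goals are alternating finite automata (AFAs). Their algorithm determinizes every goal. An $n$-state AFA with positive Boolean transitions determinizes to at most $D(n)$ states, where $D(n)$ is the $n$th Dedekind number. In this work we determine how much of this cost can be avoided. We first observe that only the goals of the $\ell$ losing agents need to be determinized. This gives time $D(n)^\ell$, up to factors singly exponential in the total number of states and polynomial in the input size. We then prove, with no complexity assumption, that this is optimal for one loser. Every deterministic random-access machine with words of $2^{O(n)}$ bits needs $D(n)^{1-o(1)}$ steps, already on polynomial-size games with two agents and two actions each. For every fixed $\ell$, the exponent $\ell$ is optimal under the Strong Exponential Time Hypothesis, and, unconditionally, the smallest equilibrium can have $D(n)^{\ell-o(1)}$ states.

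## 1 Introduction

*Realizability* asks whether some strategy meets a specification, and *verification* asks whether a given strategy does. When several agents pursue their own goals, both questions are asked about pure Nash equilibria. A common model is the *iterated Boolean game* (Gutierrez, Harrenstein, and Wooldridge 2015), in which the agents repeatedly and concurrently choose letters. In its finite-horizon version, an agent is satisfied once a finite prefix of the play meets its goal (Gutierrez, Perelli, and Wooldridge 2017; Rajasekaran and Vardi 2021). A designer names a set of *winners* and asks for an equilibrium that satisfies them and none of the other agents, the *losers*.

Rajasekaran and Vardi (2022) classified both problems for deterministic, nondeterministic and alternating automata goals (DFAs, NFAs and AFAs). Verification is PSPACE-complete in all three cases, while realizability rises from PSPACE to EXPTIME to 2EXPTIME. The AFA case is the closest to temporal logic, since finite-trace formulas translate to AFAs with linearly many states (De Giacomo and Vardi 2013). Their algorithm determinizes each goal, solves a safety game for each loser, and searches the product automaton.

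A state of a determinized $n$-state AFA is a monotone Boolean function of $n$ variables. The number of these functions is the Dedekind number $D(n)$, and Kleitman (1969) proved that
$$\log_2 D(n)=(1+o(1))\binom{n}{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n).$$
With $k$ agents, the product has up to about $D(n)^k$ states. Completeness for 2EXPTIME says little about whether this cost is needed. It yields a lower bound of the form $2^{2^{n^\varepsilon}}$, and even a reduction with linearly many states would in general yield only $2^{2^{\varepsilon n}}$. This leaves room for an algorithm that runs in time $\sqrt{D(n)}$, or $2^{1.9^n}$. One might hope for such an algorithm, since antichain methods often avoid determinization in practice (De Wulf et al. 2006).

We close this gap. Suppose that there are $\ell$ losers, that each loser's goal has at most $n$ states, and that all goals together have $s$ states.

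1. Realizability for a game $G$ can be decided in time $D(n)^\ell\, 2^{O(s)}|G|^{O(1)}$. If an equilibrium exists, then $D(n)^\ell\,2^{O(s)}$ states per agent suffice (Theorem 1).
2. For one loser, every deterministic random-access machine (RAM) with words of $2^{O(n)}$ bits needs $D(n)^{1-o(1)}$ steps. This is unconditional. It holds for every sufficiently large $n$, on polynomial-size games in which two agents control one bit each (Theorem 2).
3. For every fixed $\ell$, there are polynomial-size games with $s=O(n)$ that have an equilibrium, but only with $D(n)^{\ell-o(1)}$ states (Theorem 3).
4. For every fixed $\ell$, the exponent $\ell$ in the running time cannot be lowered unless the Strong Exponential Time Hypothesis (SETH) fails (Theorem 4).

The second result is the main one. Its hard games are zero-sum, so it also applies to two-player synthesis from an AFA specification.

The proof can afford almost no waste. Since $\log D(n+1)$ is about $2\log D(n)$, spending a single AFA state on bookkeeping would weaken the bound to $\sqrt{D(n)}$. We therefore use no bookkeeping states. The memory of the simulated computation and its finite control are both stored on the middle layer of the subset lattice. The goal can check that memory only against errors in one direction, and we arrange that this suffices. Finally, passing from RAMs to Turing machines would lose a constant factor in the exponent, so we simulate RAMs directly.

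Unconditional lower bounds through games and diagonalization go back to Adachi, Iwata, and Kasai (1984). Berkholz (2013) obtained such bounds for pebble games, and a recent preprint does so for Weisfeiler–Leman equivalence (OpenAI 2026). These results fix the exponent only up to a constant factor. For finite automata there are fine-grained lower bounds under complexity hypotheses (Fernau and Krebs 2016; de Oliveira Oliveira and Wehar 2020). We know of no earlier lower bound, conditional or not, that identifies the exponent for games with AFA goals.

Several of our tools come from elsewhere. The view of an AFA as a deterministic automaton that reads backwards is classical (Chandra, Kozen, and Stockmeyer 1981; Leiss 1981). We remove negations on one layer of the cube as Berkowitz (1982) does, and we detect one-sided errors by counting ones as Berger (1961) does. The near-linear simulation of RAMs by cyclic circuits is due to Heath, Kolesnikov, and Ostrovsky (2023) and Heath (2023). Section 4.3 follows their plan of single-use memory and online routing. We prove a version in full because we need wires whose names can be updated in place.

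## 2 Background

Logarithms are to base 2. Throughout, $h=\lfloor n/2\rfloor$ and $N=\binom nh$, so that $D(n)=2^{(1+o(1))N}$.

### 2.1 Iterated Boolean Games

We use the model of Rajasekaran and Vardi (2022). A game $G$ has agents $\Omega=\{0,\dots,k-1\}$. Agent $i$ has a finite nonempty alphabet $\Sigma_i$ and a goal automaton $A^i$ over $\Sigma=\prod_i\Sigma_i$. A *trace* is a word in $\Sigma^\omega$. It *satisfies* $A^i$ if $A^i$ accepts one of its finite prefixes.

A strategy for Agent $i$ is a function $\pi_i:\Sigma^*\to\Sigma_i$. A trace is *consistent* with $\pi_i$ if the $i$th component of each letter is the value of $\pi_i$ on the preceding prefix. The *primary trace* of a profile $\pi=\langle\pi_0,\dots,\pi_{k-1}\rangle$ is the unique trace consistent with all its strategies. Finite-state strategies are given by Moore machines.

**Definition 2.1** ($W$-NE). For $W\subseteq\Omega$, a profile $\pi$ is a *$W$-NE* if:

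1. its primary trace satisfies $A^i$ exactly for $i\in W$, and
2. for each $j\notin W$, no trace consistent with all $\pi_i$, $i\ne j$, satisfies $A^j$.

The realizability problem asks whether a $W$-NE exists, given $G$ and $W$.

### 2.2 Alternating Automata

An AFA is a tuple $A=\langle Q,q_0,\Sigma,\delta,F\rangle$. Each $\delta(q,\sigma)$ is a formula built from states using $\wedge$, $\vee$ and the two constants (Vardi 1996). The input lists one formula for each state and letter.

For $X\subseteq Q$, let $\Delta_\sigma(X)$ be the set of states $q$ such that $\delta(q,\sigma)$ holds when exactly the states in $X$ are true. For $w=\sigma_1\cdots\sigma_t$, put $\Delta_w=\Delta_{\sigma_1}\circ\dots\circ\Delta_{\sigma_t}$. The automaton accepts $w$ if $q_0\in\Delta_w(F)$.

We use three standard conversions.

- **To an NFA.** The states are the subsets of $Q$, with a $\sigma$-transition from $\Delta_\sigma(X)$ to $X$. The sets containing $q_0$ are initial, and $F$ is final.
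- **To a DFA.** The state after $w$ is the monotone function $\varphi_w(X)=[q_0\in\Delta_w(X)]$. We have $\varphi_{w\sigma}=\varphi_w\circ\Delta_\sigma$, and $\varphi$ is accepting if $\varphi(F)=1$. There are at most $D(|Q|)$ states.
- **From a backward DFA.** Suppose a DFA reads words from right to left, has states in $\{0,1\}^r$, and accepts when its first bit is 1. Its language has an AFA with the $2r$ states $(i,\beta)$, meaning that bit $i$ equals $\beta$. The transitions are the formulas for the next-state bits and their complements, with negations pushed to the leaves.

### 2.3 Machines

A *RAM* has a fixed program, finitely many registers holding binary words, and a memory indexed by words. An instruction is a load, a store, a conditional jump, or one of finitely many polynomial-time operations on registers. Each instruction costs one step. Our lower bound allows words of $2^{O(n)}$ bits, far more than is needed to address $D(n)$ cells.

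**Definition 2.2** (Register Machine). A *register machine* is an alternating Turing machine with one work tape and a register of $m$ bits. Existential and universal states have two successors, chosen by *Prover* and *Refuter* respectively. A deterministic step may read or overwrite the register bit whose index is written on a designated track of the tape. On input $(m,e)$, the tape initially holds $m$ in binary and the word $e$. Prover wins if the accepting state is reached.

SETH (Impagliazzo and Paturi 2001) states that for every $\eta>0$ there is a clause width for which CNF satisfiability on $v$ variables cannot be decided in time $O(2^{(1-\eta)v})$. It is used only in Theorem 4.

## 3 Upper Bound

We first refine the known algorithm so that the winners' goals are not determinized.

For a loser $j$, let $B^j$ be the DFA of $A^j$. Let $Z_j$ be the largest set of non-accepting states of $B^j$ in which every state has a *safe* letter. A letter $\alpha$ is safe at $\varphi$ if every letter that agrees with $\alpha$ outside component $j$ leads from $\varphi$ into $Z_j$. Call a trace *protected* if, for every loser $j$, the run of $B^j$ stays in $Z_j$ and each letter is safe at the state where it is read. The following characterization is that of Rajasekaran and Vardi (2021).

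**Lemma 1.** *A $W$-NE exists iff some protected trace satisfies the goals of all winners.*

*Proof.* $(\rightarrow)$ Fix a $W$-NE $\pi$ and a loser $j$. Consider the states of $B^j$ reached on prefixes of traces consistent with all $\pi_i$, $i\ne j$. They are non-accepting. After such a prefix, the letter prescribed by $\pi$ keeps the run among these states, whatever $j$ does. They therefore lie in $Z_j$, and the primary trace is protected.

$(\leftarrow)$ The agents follow the given trace. If a loser $j$ alone departs from it, they track $B^j$ and always play their components of a fixed safe letter of its current state. The run of $B^j$ then never leaves $Z_j$. ∎

We store the states of $B^j$ as truth tables. Safety games are solvable in linear time, so $B^j$, $Z_j$ and the safe letters can be computed in time $D(n)\,2^{O(s)}|G|^{O(1)}$.

For each winner, take the NFA of its goal and add an absorbing state $\top$ that can be entered from the final state. Form the product of these NFAs with the DFAs $B^j$ restricted to $Z_j$, keeping only letters that are safe for all losers. The product has $D(n)^\ell\,2^{O(s)}$ vertices, each with at most $2^{O(s)}|\Sigma|$ outgoing edges.

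By Lemma 1, a $W$-NE exists iff the product has a reachable cycle on which every winner is in $\top$. This can be tested in time linear in the product. The equilibrium in the proof of Lemma 1 then needs one state for each vertex of a simple lasso, one for each state of each $Z_j$, and a sink. We obtain

**Theorem 1.** *Suppose there are $\ell$ losers, each with an AFA goal of at most $n$ states, and all goals together have $s$ states. Realizability can be decided in time $D(n)^\ell\,2^{O(s)}|G|^{O(1)}$. If a $W$-NE exists, there is one whose Moore machines have at most $D(n)^\ell\,2^{O(s)}$ states.*

## 4 Realizability with One Loser

Call a game *basic* if it has two agents with alphabets $\{0,1\}$, the goal of Agent 0 accepts every word, and the goal of Agent 1 is an $n$-state AFA. We take $W=\{0\}$.

A $\{0\}$-NE exists iff Agent 0 has a strategy such that no trace consistent with it satisfies $A^1$. Since this strategy is fixed before the trace is chosen, we may think of Agent 0 as moving first in each round.

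We show that a basic game can simulate a register machine with $m=N-O(n)$, and that such a machine can simulate nearly $2^m$ steps of a RAM. Diagonalization then gives the lower bound.

### 4.1 Packing Cells into States

**Definition 4.1** (Cell Automaton). A *cell automaton* consists of a finite set $C$ of cells, a map $\mathrm{src}_\sigma:C\to C$ for each letter $\sigma$, a set $I\subseteq C$, and a cell $f$. Initially the cells in $I$ hold 1 and the others hold 0. On reading $\sigma$, every cell $c$ simultaneously copies the bit of $\mathrm{src}_\sigma(c)$. A word is accepted if $f$ holds 1 after it is read.

Cells $c_1,\dots,c_m$ form a *line* if, for each letter $\sigma$, either $\mathrm{src}_\sigma(c_i)=c_i$ for all $i<m$, or $\mathrm{src}_\sigma(c_i)=c_{i+1}$ for all $i<m$.

Thus $\sigma_1\cdots\sigma_t$ is accepted iff $\mathrm{src}_{\sigma_1}(\cdots\mathrm{src}_{\sigma_t}(f))\in I$. Put $N_0=\binom{n-1}{h}$ and $N_1=\binom{n-1}{h-1}$, so that $N=N_0+N_1$.

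**Lemma 2.** *Let $1\le K<\min(N_0,N_1)$ and $m=N-2K$. Suppose a cell automaton consists of a line of length $m$, which initially holds $0^{N_0-K}1^{N_1-K}$, and at most $K$ other cells. Then it is equivalent to an $n$-state AFA whose formulas have size $Kn^{O(1)}$. This AFA is computable in time polynomial in $N$ and $|\Sigma|$.*

*Proof.* Let $|Q|=n$. Write subsets of $Q$ as bit strings, with $q_0$ in the most significant position. List the $N$ subsets of size $h$ in lexicographic order. The first $N_0$ omit $q_0$, and the last $N_1$ contain it.

Assign the $(K+i)$th subset to $c_i$. Give the other cells distinct subsets, taken from the first $K$ if the cell initially holds 0 and from the last $K$ otherwise. This defines an injection $\iota$ with $q_0\in\iota(c)$ iff $c\in I$.

Put $F=\iota(f)$. It suffices to find positive formulas such that
$$\Delta_\sigma(\iota(c))=\iota(\mathrm{src}_\sigma(c))\qquad\text{for all }c\text{ and }\sigma.$$
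Then $\Delta_{\sigma_1\cdots\sigma_t}(F)=\iota(\mathrm{src}_{\sigma_1}(\cdots\mathrm{src}_{\sigma_t}(f)))$, so the two languages agree. The values of $\Delta_\sigma$ on other subsets are irrelevant.

We first allow negation. On $\iota(c_1),\dots,\iota(c_{m-1})$, the required map is either the identity or the lexicographic successor. A string that is not last in the list ends in $01^p0^r$ for a unique pair with $p\ge1$ and $r\ge0$. Its successor replaces this suffix by $10^{r+1}1^{p-1}$. Each bit of the successor is therefore a disjunction of $O(n^2)$ conjunctions of literals. The remaining cells, at most $K+1$ of them, are treated as exceptions by testing the argument for equality with their subsets. This gives formulas of size $Kn^{O(1)}$, with negations only on variables.

If $|X|=h$, then $q\notin X$ iff at least $h$ states other than $q$ belong to $X$. Replace each literal $\neg q$ by this threshold condition. Sorting networks of logarithmic depth can be constructed in polynomial time (Ajtai, Komlós, and Szemerédi 1983), and they give positive formulas of polynomial size for every threshold. ∎

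### 4.2 From Register Machines to Games

Fix a register machine $M$ and a constant $c$. We build a basic game that simulates $M$ whenever it uses at most $c\log m$ work cells.

**The Two-Line Game.** The game is played on two queues of bits of fixed lengths, called line 0 and line 1, and a one-bit *buffer* that is initially 0. There is also a finite *controller*. It has a state set $Z$, a transition function $\eta$, and an output bit $o(z)$ for each state $z$. Two of its states, $\mathsf{yes}$ and $\mathsf{no}$, are absorbing, and $o(\mathsf{yes})=1$.

In each round, Agent 0 gives a *report* $\rho\in\{0,1\}$ and Agent 1 selects a line $b\in\{0,1\}$. The controller moves from $z$ to $z'=\eta(z,\rho,b)$. The bit $o(z')$ is appended to line $b$, and the first bit of that line moves into the buffer. The goal of Agent 1 is met in this round if either

- $\rho=0$ and the buffer held 1 at the start of the round, or
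- $\rho=1$ and $z=\mathsf{yes}$.

Agent 0 knows the buffer from the history. He must report a 1 as 1, but he may report a 0 as either bit. Call such reports *legal*.

If the controller reaches $\mathsf{yes}$, Agent 1 selects line 0 until a 1 enters the buffer, after which either report meets her goal. Hence Agent 0 can avoid the goal iff he can avoid $\mathsf{yes}$ using legal reports.

An *operation* on line $b$ consists of its selection in one round and the report on the removed bit in the next. The controller can *demand* a line by moving to $\mathsf{no}$ if the other is selected. Both the demand and the appended bit may depend on the report that ends the previous operation. The report in the first round is ignored.

**Simulating the Work Tape.** The controller runs a one-tape machine $M'$ that extends $M$ with extra tracks for counters and can call for operations on line 0. The tape of $M'$ has $(c+1)n$ cells. It is stored on line 1, with the head position marked. Each tape symbol, and one additional padding symbol, is encoded by a distinct block of constant length containing exactly one 1.

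A tape step is simulated by a *sweep*. The controller appends two padding blocks while removing the first two tape symbols. It then appends the new content of cell $i$ while removing the block in position $i+2$, for $i=1,2,\dots$. It stops after removing the two padding blocks. The new content of a cell depends only on the machine state and three adjacent old cells, so finite control suffices.

If a reported block contains more than one 1, the controller moves to $\mathsf{yes}$. A legal false report adds a 1, so it is caught before the block is used.

**Simulating the Register.** Line 0 holds the register $r_1\cdots r_m$, and $M'$ keeps the number of ones in the register on its tape. An *access* consists of $m+1$ operations on line 0.

The first operation appends 0 and removes $r_1$. Operation $i+1$ appends the new value of $r_i$ and removes the next bit. The new value is the reported value, unless $r_i$ is being overwritten. The last operation removes the 0 appended at the start.

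Between these operations, $M'$ counts positions and reported ones on its tape. If the number of ones reported for $r_1,\dots,r_m$ differs from the stored number, the controller moves to $\mathsf{yes}$. Otherwise all $m$ reports were true, and $M'$ updates the stored number. The last report of an access concerns a bit known to be 0. It is a *free* report, for which both values are accepted.

**Simulating the Choices.** At a universal state of $M$, the controller performs an access that changes nothing. The free report determines the successor.

At an existential state, the controller makes no demand. If Agent 1 selects line 0, it begins an access that changes nothing and takes the first successor. If she selects line 1, it begins a sweep that changes nothing and takes the second.

When $M$ accepts, the controller moves to $\mathsf{yes}$. When $M$ rejects, it moves to $\mathsf{no}$. The controller depends only on $M$.

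**The Goal as an AFA.** Use one cell for each position of each line, one for the buffer, and the cell $f$. For each $Y\subseteq Z$, add a cell $[Y]$ that holds 1 exactly when the controller state lies in $Y$. On the letter $\sigma=(\rho,b)$, the cells copy as follows.

1. Cell $[Y]$ copies $[\{z:\eta(z,\sigma)\in Y\}]$.
2. The last cell of line $b$ copies $[\{z:o(\eta(z,\sigma))=1\}]$. Every other cell of that line copies the next one.
3. Each cell of line $1-b$ copies itself.
4. The buffer copies the first cell of line $b$.
5. Cell $f$, initially 0, copies the buffer if $\rho=0$ and copies $[\{\mathsf{yes}\}]$ if $\rho=1$.

This cell automaton accepts exactly the histories in whose last round the goal is met. The number $K$ of cells outside line 0 is $O(n)$ and does not depend on $m$.

Set $m=N-2K$, and initialize line 0 to $0^{N_0-K}1^{N_1-K}$. Initialize line 1 with the input $(m,e)$, where $|e|\le\log m$, and with the count $N_1-K$. For large $n$, Lemma 2 gives a basic game $G(M,c,n,e)$ of size $n^{O(1)}$. It is computable from its four arguments, in time $2^{O(n)}$ for fixed $M$ and $c$.

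**Lemma 3.** *Suppose $M$ uses at most $c\log m$ work cells on input $(m,e)$. Then Prover wins from the initial register $0^{N_0-K}1^{N_1-K}$ iff $G(M,c,n,e)$ has no $\{0\}$-NE.*

*Proof.* Call a report *truthful* if it is free, ignored, or equal to the buffer. Suppose Agent 1 obeys all demands. While the reports are truthful, the game follows a play of $M$, and each step of $M$ takes finitely many rounds. Agent 1 makes Prover's choices and Agent 0 makes Refuter's. A legal report that is not truthful leads to $\mathsf{yes}$ by the end of the current block or access.

$(\rightarrow)$ Agent 1 obeys the demands and follows a winning strategy for Prover. Against legal reports the controller reaches $\mathsf{yes}$, so no $\{0\}$-NE exists.

$(\leftarrow)$ Suppose Prover does not win. Finite reachability games are determined, so Refuter has a strategy that avoids acceptance. Agent 0 follows it and reports truthfully. If Agent 1 disobeys a demand, the controller enters $\mathsf{no}$. In either case $\mathsf{yes}$ is never reached, so a $\{0\}$-NE exists. ∎

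### 4.3 From RAMs to Register Machines

Fix a RAM $P$ and an integer $\gamma\ge1$. Start $P$ with empty memory and a word $e$ in a register, where $|e|\le\log m$. Suppose it halts within $2^m/m^{\gamma+1}$ steps, using words of at most $m^\gamma$ bits. We take $m$ to be large.

A register machine has room for one time index, but not for a time index together with a memory address. The following construction lets it check every memory access within this limit.

**Reading Each Record Once.** Put $T=2^{m-1}$. We rewrite the computation as a sequence of strings $x_0,\dots,x_{T-1}$, each of length $m^{O(1)}$, with
$$a_t=\mathrm{addr}(x_t),\qquad x_{t+1}=\mathrm{step}(x_t,x_{\lfloor a_t/2\rfloor}).$$
The *addresses* $a_t$ will be pairwise distinct and satisfy $a_t\le 2t+1$. The string $x_0$ and the functions $\mathrm{addr}$ and $\mathrm{step}$ will be computable in time $m^{O(1)}$. The first bit of $x_{T-1}$ will be 1 iff $P$ accepts.

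Encode each word by $w=m^\gamma+1$ bits, and keep the memory in a binary trie of depth $w$. Each node of the trie is a *record*. A leaf holds a word, and an inner record holds two pointers. A pointer is either nil, standing for an untouched subtree, or the index $t'$ of the string $x_{t'}$ containing the child. The string $x_t$ contains $t$, the registers and program counter of $P$, the root pointer, scratch space, and at most one record.

A load or store walks down the trie, reading one record per step and saving the sibling pointers in the scratch space. It then writes a fresh copy of the whole path from the leaf upwards, one record per step. It does so even for a load. Each record in the current trie has exactly one pointer to it, and a record that is read leaves the trie. Hence no record is read twice.

A step that reads the record in $x_{t'}$ has $a_t=2t'+1$. Any other step has $a_t=2t$. The addresses are therefore distinct. Each instruction takes $O(w)$ steps, so $P$ halts before step $T-1$. From then on the sequence idles with the answer in its first bit.

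**Routing the Requests.** View $t$ and $a_t$ as $m$-bit strings, most significant bit first. For $0\le d\le m$, let $r_d(t)$ be the number of $t'<t$ such that $a_{t'}$ and $a_t$ agree on their first $d$ bits. Since the addresses are distinct, $r_d(t)<2^{m-d}$.

Let $p_d(t)$ consist of the first $d$ bits of $a_t$, followed by $r_d(t)$ written in $m-d$ bits. Each $p_d$ is injective, with $p_0(t)=t$ and $p_m(t)=a_t$.

We use a network with two kinds of nodes, where $y\in\{0,1\}^m$:

- *junctions* $(d,y)$, for $0\le d\le m$;
- *switches* $(d,i,\beta,y)$, for $0\le d<m$, $0\le i\le m$ and $\beta\in\{0,1\}$.

The *route* of $t$ visits the junctions $(d,p_d(t))$ in order of $d$. Between junctions $d$ and $d+1$, it visits the switches $(d,i,\beta,y_i)$ for $i=0,\dots,m$. Here $\beta$ is bit $d+1$ of $a_t$, and $y_i$ is $p_d(t)$ with its last $i$ bits replaced by those of $p_{d+1}(t)$.

Each node has at most two possible successors and at most two possible predecessors. Their $m$-bit parts differ from its own in at most one prescribed position.

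**Lemma 4.** *Distinct routes share no node.*

*Proof.* They share no junction, because each $p_d$ is injective. Suppose the routes of $t'<t$ share the switch $(d,i,\beta,y)$.

If $i\ge m-d$, then $y=p_{d+1}(t)=p_{d+1}(t')$, because $p_d$ and $p_{d+1}$ agree on their first $d$ bits. This contradicts injectivity.

Otherwise, $a_t$ and $a_{t'}$ agree on their first $d$ bits, which are those of $y$, and on bit $d+1$, which is $\beta$. The numbers $r_d(t)$ and $r_d(t')$ agree except in their last $i$ bits. Hence
$$0<r_{d+1}(t)-r_{d+1}(t')\le r_d(t)-r_d(t')<2^i.$$
Since $i\le m-d-1$, the last $i$ bits of $y$ equal both $r_{d+1}(t)$ and $r_{d+1}(t')$ modulo $2^i$. This is a contradiction. ∎

**Local Rules.** We introduce variables with the following *intended values*. A variable not covered by this list is undefined.

- $\mathsf{State}[t]=x_t$ for $t<T$.
- For a node $v$ on the route of $t$, $\mathsf{Req}[v]$ is $a_t$ if $v$ is a junction. It is $(a_t,p_{d+1}(t))$ if $v$ is a switch with first coordinate $d$. In both cases, $v$ and $\mathsf{Req}[v]$ determine the next node of the route, if there is one.
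- For a node $v$ on the route of $t$, $\mathsf{Ans}[v]=x_{\lfloor a_t/2\rfloor}$.
- Let $d<m$, and let $y$ be a $d$-bit string $u$ followed by a number $r$. If at least $r$ addresses begin with $u$, then $\mathsf{Count}[d,y]$ is a pair of numbers. They count how many of the earliest $r$ such addresses continue with 0 and with 1.

These values are well defined by Lemma 4. They obey the following rules. Each rule computes one variable, its *head*, from at most two *arguments*, possibly subject to a *guard*.

1. $\mathsf{State}[0]=x_0$, and $\mathsf{State}[t+1]=\mathrm{step}(\mathsf{State}[t],\mathsf{Ans}[(0,t)])$ for $t+1<T$.
2. $\mathsf{Req}[(0,t)]=\mathrm{addr}(\mathsf{State}[t])$.
3. If the last $m-d$ bits of $y$ are zero, then $\mathsf{Count}[d,y]=(0,0)$. Otherwise it is $\mathsf{Count}[d,y-1]$ with one component incremented, selected by bit $d+1$ of $\mathsf{Req}[(d,y-1)]$.
4. If $\mathsf{Req}[v]$ says that the next node is $v'$, then $\mathsf{Req}[v']$ is computed from $\mathsf{Req}[v]$. When $v$ is a junction $(d,y)$, the rule also uses $\mathsf{Count}[d,y]$, whose component $\beta$ is $r_{d+1}(t)$.
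5. $\mathsf{Ans}[(m,y)]=\mathsf{State}[\lfloor y/2\rfloor]$. This rule also has $\mathsf{Req}[(m,y)]$ as an argument.
6. If $\mathsf{Req}[v]$ says that the next node is $v'$, then $\mathsf{Ans}[v]=\mathsf{Ans}[v']$.

Each variable is the head of at most two rules. The rules are *sound*: if the arguments of a rule are defined and its guard holds, then its head is defined and the rule gives the intended value.

Every $\mathsf{State}[t]$ also has a finite derivation. Suppose we have derived the states up to $t$ and the requests on the routes of all $t'<t$. At a junction on the route of $t$, rule 3 derives the count from requests of earlier routes only. Rules 2 and 4 therefore derive all requests on the route of $t$. Since $\lfloor a_t/2\rfloor\le t$, rule 5 applies at its last node. Rule 6 carries the answer back to $(0,t)$, and rule 1 gives $\mathsf{State}[t+1]$ if $t+1<T$.

**The Register Machine.** A variable's name consists of an $m$-bit string and a tag of $O(\log m)$ bits. The machine $M$ keeps the string in its register and the tag on its tape. Passing from a head to an argument flips one bit of the string, subtracts one, halves it, or leaves it unchanged. Each of these operations can be done in place with $O(\log m)$ work cells.

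Pad all values to a common length $m^{O(1)}$. The guard and value of a rule are computable in time $m^{O(1)}$ from $e$, the head's name, the rule number and the arguments' values. They are therefore computed by a circuit of size $m^{O(1)}$ and fan-in two whose wiring is computable in space $O(\log m)$ (Ladner 1975).

The machine first writes the name of $\mathsf{State}[T-1]$, and Prover claims that its first bit is 1. A claim that bit $i$ of a variable $V$ equals $\beta$ is handled as follows.

1. Prover selects a rule with head $V$. She loses if there is none.
2. Refuter chooses a challenge. He may select an argument, and Prover must then claim a value for its first bit. Alternatively, he may require her to defend that the guard gate is 1, or that output gate $i$ is $\beta$.
3. To defend an inner gate, Prover announces input values that give the claimed value, and loses if she cannot. Refuter selects one input for her to defend.
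4. A claim about a circuit input that carries a bit of an argument becomes a claim about that argument. A claim about any other circuit input is checked directly, which ends the play.

**Lemma 5.** *For every RAM $P$ and integer $\gamma\ge1$, there are a register machine $M$ and a constant $c$ with the following properties. Let $m$ be large, let $|e|\le\log m$, and let the initial register be arbitrary. Then $M$ uses at most $c\log m$ work cells on $(m,e)$. If $P$ halts on $e$ within $2^m/m^c$ steps, using words of at most $m^\gamma$ bits, then Prover wins iff $P$ accepts.*

*Proof.* The machine above stores a constant number of tags, gate numbers and counters on its tape. Choose $c\ge\gamma+1$ large enough for this space bound.

$(\rightarrow)$ We show that if Prover wins from a claim about a variable, then the variable is defined and the claim is true. Use induction on the number of moves in which she can force a win. Consider the rule she selects. She wins every challenge to an argument, so all arguments are defined. Every claim about an argument bit that she then wins is true, by the induction hypothesis. By induction on gate depth, so is every gate claim that she wins. The guard thus holds, and the rule produces the claimed bit. Soundness of the rules completes the induction. In particular, if she wins the initial claim, then $P$ accepts.

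$(\leftarrow)$ If $P$ accepts, Prover follows a finite derivation of $\mathsf{State}[T-1]$ and always announces true values. Each challenge descends in the circuit or in the derivation, so the play ends with a successful check. ∎

### 4.4 Lower Bound

We now combine the two simulations.

**Theorem 2.** *Let $\mathcal A$ be a deterministic RAM that decides realizability for basic games, using words of $2^{O(n)}$ bits on games of size $n^{O(1)}$. For every sufficiently large $n$, there is a basic game of size $n^{O(1)}$ on which $\mathcal A$ takes at least*
$$2^{\binom{n}{\lfloor n/2\rfloor}-O(n)}=D(n)^{1-o(1)}$$
*steps. The constant in the $O(n)$ term depends on $\mathcal A$.*

*Proof.* Define a RAM $P$ as follows. On input $e=\langle M,c,n\rangle$, with $n$ in binary, it constructs $G(M,c,n,e)$ by simulating a Turing machine. It runs $\mathcal A$ on this game and accepts iff $\mathcal A$ reports that a $\{0\}$-NE exists.

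For fixed $M$ and $c$, the construction takes $2^{O(n)}$ steps and uses words of $O(n)$ bits. Its output has polynomial size, with a degree independent of $M$ and $c$. Moreover, $m=N-O(n)\ge2^{n/2}$ for large $n$. Hence there is a $\gamma$, depending only on $\mathcal A$, such that $P$ uses words of at most $m^\gamma$ bits for every fixed $M,c$ and all large $n$.

Apply Lemma 5 to $P$ and $\gamma$, and fix the resulting $M$ and $c$. For large $n$, the word $e=\langle M,c,n\rangle$ has length at most $\log m$. Put $G=G(M,c,n,e)$.

Suppose $\mathcal A$ halts on $G$ within $2^m/m^{c+1}$ steps. Then, for large $n$, $P$ halts on $e$ within $2^m/m^c$ steps. Lemmas 5 and 3 give
$$P\text{ accepts }e\iff\text{Prover wins}\iff G\text{ has no }\{0\}\text{-NE}.$$
By the definition of $P$ and the correctness of $\mathcal A$, the last condition holds iff $P$ rejects $e$. This is a contradiction. Thus $\mathcal A$ takes more than $2^m/m^{c+1}=2^{N-O(n)}$ steps on $G$. ∎

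Together with Theorem 1, we get

**Corollary 2.1.** *On deterministic RAMs with words of $2^{O(n)}$ bits, realizability for basic games of polynomial size has worst-case time complexity $D(n)^{1+o(1)}$.*

## 5 Realizability with Many Losers

Fix $\ell\ge1$. We show that the losers' memories add up, so that the product in Theorem 1 is needed as well.

Agent 0 is the only winner. Its letters are pairs $(x,y)\in\{0,1\}^\ell\times\{0,1\}^\ell$. Agents $1,\dots,\ell$ are losers with one letter each. A $\{0\}$-NE exists iff some trace satisfies $A^0$ and none of the other goals.

Put $m=N-6$. The goal of loser $j$ is a cell automaton with a line $c_1,\dots,c_m$, two cells that always hold 0 and 1, and the cell $f$, initially 0. On the letter $(x,y)$, the line shifts and $c_m$ copies the constant $x_j$. The cell $f$ copies $c_1$ if $y_j=0$, and copies the constant 0 otherwise. Lemma 2, with $K=3$ and the initial line it prescribes, gives an $n$-state AFA of polynomial size.

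Divide a trace into *blocks* of $m$ rounds. Block $t$ defines strings $x^{(t)},y^{(t)}\in\{0,1\}^{\ell m}$, listed round by round. Avoiding all losers' goals requires
$$y^{(t+1)}\ge x^{(t)}\quad\text{bitwise, for all }t\ge1.\tag{$*$}$$
Conversely, $(*)$ suffices if $y^{(1)}$ is all ones. Any finite sequence of blocks that meets these conditions can be extended to a trace that meets them, by playing all ones in $y$ forever.

### 5.1 The Size of Equilibria

Read $x^{(t)}$ and $y^{(t)}$ as binary numbers. Let $A^0$ accept the nonempty sequences of whole blocks in which:

- the first block has $y=2^{\ell m}-1$;
- every block has $x=y-1$;
- the last block has $x=0$.

A backward DFA checks these conditions with a binary counter modulo $m$, a borrow bit and a constant number of flags. Its next-state bits have formulas of polynomial size. By Section 2.2, $A^0$ is an AFA of polynomial size with $O(n)$ states.

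**Theorem 3.** *For every fixed $\ell\ge1$ and all large $n$, there is a game of size $n^{O(1)}$ with $\ell$ losers, whose goals have $n$ states, and one winner, whose goal has $O(n)$ states. The game has a $\{0\}$-NE, and in every such equilibrium a Moore machine for the winner needs at least $2^{\ell(N-6)}-1=D(n)^{\ell-o(1)}$ states.*

*Proof.* Counting down with $y^{(t+1)}=x^{(t)}$, and then playing all ones, gives an equilibrium.

In any equilibrium, $(*)$ implies $x^{(t+1)}\ge x^{(t)}-1$ throughout the prefix accepted by $A^0$. The values $x^{(t)}$ start at $2^{\ell m}-2$ and reach 0, so they take every value in between. The primary trace thus contains at least $2^{\ell m}-1$ different blocks. The other agents have no choices, so the state of the winner's machine at the start of a block determines that block. ∎

### 5.2 The Running Time

We keep the losers and change the goal of the winner. Let $\psi$ be a CNF formula with $u=\ell m$ variables and $r\ge1$ clauses, where $r=m^{O(1)}$.

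Let $A^0$ accept the words consisting of exactly $u+1$ groups of $r$ blocks such that:

- $x=y$ in every block but the first;
- in each group, the string $x$ of the $i$th block satisfies clause $i$.

A backward DFA needs a round counter and a constant number of flags. Hence $A^0$ has $O(n)$ states, and truth tables give it formulas of size $2^{O(n)}$. Repeating the clauses in this way is a device of Lokshtanov, Marx, and Saurabh (2011).

**Lemma 6.** *The game has a $\{0\}$-NE iff $\psi$ is satisfiable.*

*Proof.* $(\rightarrow)$ By $(*)$, the strings $x^{(t)}$ are bitwise nondecreasing on the accepted prefix. They change at most $u$ times, so they are constant on one of the $u+1$ groups. Their common value on that group satisfies every clause.

$(\leftarrow)$ Play a satisfying assignment as $x$ in every block. Play it also as $y$, except that $y^{(1)}$ is all ones. After the last group, play all ones. ∎

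**Theorem 4.** *Assume SETH. For every $\ell\ge1$ and $\varepsilon>0$, no deterministic algorithm decides realizability with $\ell$ losers in time $D(n)^{\ell-\varepsilon}\,2^{O(s)}|G|^{O(1)}$. This holds even with one winner and $4^\ell$ letters.*

*Proof.* Suppose such an algorithm exists, where we may assume $\varepsilon<1$. Take a CNF formula of fixed clause width on $v$ variables. Choose the largest $n$ for which $\ell m\le v$. Increasing $n$ by one at most doubles $N$, so $m\ge v/(3\ell)$ for large $v$.

Try all assignments to $v-\ell m$ of the variables, and apply Lemma 6 to each remaining formula. Each game has $s=O(\log v)$ and size $v^{O(1)}$. For large $n$ we have $D(n)^{\ell-\varepsilon}\le2^{(\ell-\varepsilon/2)m}$. The total time is therefore at most
$$2^{v-\ell m}\cdot2^{(\ell-\varepsilon/2)m}\cdot v^{O(1)}\le2^{(1-\varepsilon/(6\ell))v}\,v^{O(1)}.$$
The saving in the exponent does not depend on the clause width, which contradicts SETH. ∎

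Removing the hypothesis for all $\ell$ would separate P from PSPACE. The product in Section 3 can be searched in space polynomial in $|G|$ and the total size of the losers' DFAs. If P were equal to PSPACE, the exponent $\ell$ in the running time of Theorem 1 could thus be replaced by an absolute constant.

## 6 Concluding Remarks

In this work we located the cost of realizability with AFA goals. The winners contribute only a singly exponential factor, while each loser contributes a factor of $D(n)^{1+o(1)}$. For deterministic algorithms, the first such factor is unavoidable unconditionally, and the others are unavoidable under SETH. The same quantity governs the size of equilibria. Thus, although verification is in PSPACE, the smallest profile that a designer could submit for verification may be doubly exponential in the number of goal states.

Our results have three limits. Theorem 2 does not cover randomized algorithms. The lower bounds use arbitrary positive Boolean transition formulas, so they do not determine the exponent for automata whose states are purely existential or universal, or for those obtained from $\mathrm{LTL}_f$ formulas. Finally, the bounds for one loser are $2^{N-O(n)}$ and $D(n)\,2^{O(n)}$. Their exponents agree asymptotically, and the lower-order term remains open.
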